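# Edge-Preserving Bayesian Tomography with Noisy Data: Slow Pixel Updates and Rapid Patch Updates for Strongly Convex Data Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian tomography with a generalized Gaussian prior of exponent $1<p<2$ is commonly computed by updating single pixels, or well separated pixels in parallel. We study the speed of such methods on $N$-pixel images, assuming a uniformly strongly convex data term and a Gaussian component in the noise. The first result concerns bounded objects that fill a fixed fraction of the field. With probability bounded away from zero, there is a starting error that survives on the order of $N^{(2-p)/(p-1)}$ sweeps in every scan order. This is $N^9$ for $p=1.1$. Jointly updating patches of fixed side $\ell$ divides the exponent by $\ell$, and the resulting exponent is sharp for the local rate. The second result is that patches of side $O(\log^3N)$ remove the polynomial slowdown. With probability at least $1-1/N$ over the data, a parallelizable patch algorithm halves the expected objective error in polylogarithmically many sweeps from every start. This also holds for $p=1$ if the prior weight is at most a small constant times the noise level.

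## 1 Introduction

The generalized Gaussian Markov random field (GGMRF) [2] penalizes the $p$-th power of differences between neighboring pixels. Values of $p$ near one preserve edges while keeping maximum *a posteriori* (MAP) estimation convex. Iterative coordinate descent (ICD) [3] is a standard way to compute the estimate. Zheng, Saquib, Sauer and Bouman [1] used functional substitution (FS) to simplify its updates and run them in parallel, as in related work of De Pierro [4] and Fessler et al. [5]. They proved convergence for $1<p\le2$, observed fast descent at $p=1.1$, and advised spacing simultaneously updated pixels as widely as possible. Their proof gives no rate.

For $p=2$, random coordinate descent has a linear rate that depends only on strong convexity and the diagonal of the Hessian [6]. For $p<2$ the curvature of the prior is unbounded where neighbors are equal, and general theory gives sublinear rates [7, 8]. Polynomial dependence on accuracy also appears in $\ell^p$ relaxation on graphs [9]. Lee and Park [10] obtained asymptotic linear convergence of overlapping block methods for the $p$-Laplacian, with constants depending on the solution. Methods that call the proximal map of the entire prior converge linearly [11], but each call is itself an $N$-variable problem.

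At $p=1$, coordinate and block descent can stop short of the minimum [12, 13]. Practical responses include moving groups of equal pixels [14, 12] and making the potential quadratic near zero [15]. Nikolova [16] showed that exact ties between neighbors are typical for potentials with a corner and exceptional for smooth ones. For $1<p<2$, one might therefore hope that noise breaks the ties and restores the speed of the Gaussian case.

We present two results, under the assumptions of Section 2.1. Put
$$\alpha=\frac{2-p}{p-1}.$$

1. Noise leaves near-ties, and they are enough to slow every update with small support. For patches of fixed side $\ell$, the local time constant is of order $N^{\alpha/\ell}$ sweeps with probability bounded below (Theorems 1 and 2(b)). The case $\ell=1$ includes sequential and parallel ICD/FS.
2. Noise does prevent near-ties from forming large connected sets. As a result, patches of polylogarithmic side give global linear convergence with a polylogarithmic time constant (Theorem 2(a)). Every subproblem has polylogarithmically many variables, and the prior is not smoothed.

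Thus the pixels assigned to one processor should be adjacent and updated jointly. Both results rest on an estimate for the probability that a convex minimizer is nearly constant on given sets. It plays the role of the Wegner and Minami estimates for random operators [17, 18], and its use is in the spirit of smoothed analysis [19].

## 2 Functional Substitution with the GGMRF Prior

### 2.1 Model

The image has $N=n^d$ pixels on a grid, with $d=2$ or $3$ and $n\ge2$. Edges join certain pixels at sup-distance one, including all neighbors along the axes. Each pixel thus has at most 26 neighbors. For an edge $e=\{j,k\}$, fix an orientation and write $\delta_e(x)=x_j-x_k$. The MAP image is
$$\hat x=\arg\min_{x\ge0}\Phi(x),\qquad \Phi=F+R,\qquad R(x)=\sum_e\lambda_e\,\rho(\delta_e(x)),$$
where $\rho(t)=|t|^p/p$, $1\le p<2$, and $\lambda/K\le\lambda_e\le\lambda$. We assume the following throughout.

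**(A1)** $F(x)=F_0(x)-\langle b,x\rangle$, where $F_0\in C^2(\mathbb R^N)$ is deterministic, $\nabla^2F_0\succeq\mu I$ with $\mu>0$, and $\partial_j^2F_0\le1$ for all $j$.

**(A2)** $b=b_0+s\xi$, where $s>0$ and $\xi$ is a standard Gaussian vector independent of $b_0$.

The lower bounds also need an object to be present.

**(A3)** There is a deterministic $x^\circ\in[0,K]^N$ with $E\|\nabla F(x^\circ)\|^2\le KN$, such that $x_j^\circ\ge1/K$ on a sub-cube of at least $N/K$ pixels.

The main example is the quadratic model $F(x)=\frac12(y-Ax)^tD(y-Ax)$ with fixed weights, where $y-Ax^\circ$ is centered Gaussian with covariance $D^{-1}$. Scale the pixel values so that $H=A^tDA$ has diagonal at most one. Then (A1) says that the scan is well sampled: $H\succeq\mu I$. The vector $b=A^tDy$ has covariance $H$, so (A2) holds with $s=\sqrt\mu$. Also $E\|\nabla F(x^\circ)\|^2=\operatorname{tr}H\le N$. We need no bound on $\|H\|$, which grows with resolution.

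The Poisson transmission objective is also linear in the data. It fits the same framework for well sampled scans if the measurements include Gaussian readout noise and the exponential is continued quadratically outside the physical range.

Constants $c,C>0$ may depend on $p,\lambda,\mu,s,K$, and on $\ell$ where $\ell$ is called fixed. They never depend on $N$.

Optimality provides a subgradient $\nu\in\partial\Phi(\hat x)$ with $\nu\ge0$ and $\nu_j\hat x_j=0$. For $p=1$ we take the one of least norm. Write $\hat\delta_e=\delta_e(\hat x)$. For $x\ge0$,
$$\Delta(x):=\Phi(x)-\Phi(\hat x)\ \ge\ \langle\nu,x\rangle+\tfrac\mu2\|x-\hat x\|^2. \tag{1}$$
We will also use
$$v^t\nabla^2F\,v\le\|v\|_1^2,\qquad |\rho'(u)-\rho'(u')|\le2|u-u'|^{p-1}. \tag{2}$$
For $p=1$, $\rho'$ denotes any subgradient and zeroth powers equal one.

### 2.2 Patch Updates

A *patch* is the intersection of the image with a translate of $\{0,\dots,\ell-1\}^d$. An *$\ell$-patch update with curvature $\Lambda\ge1$* takes $x$ to $x'$ as follows.

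1. Choose a union $S$ of disjoint patches, no two of which are joined by an edge.
2. Choose a convex substitute $\breve F$ on $\mathbb R^S$ with $\Lambda$-Lipschitz gradient. It must agree with $F$ in value and gradient at $x$, and lie above $F$ on the feasible set.
3. Minimize $\breve F+R$ over the nonnegative values of the pixels in $S$, keeping the other pixels fixed.

Exact ICD and both forms of ICD/FS in [1] are 1-patch updates. If $\breve F$ is separable, the patches in $S$ can be processed independently.

Every update decreases $\Phi$ or leaves it unchanged. Let $D_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$. For $p>1$, majorization and the optimality of $x'$ give
$$\Phi(x)-\Phi(x')\ \ge\ D_{\breve F}(x,x')+D_R(x,x'). \tag{3}$$

## 3 Near-Ties in the MAP Image

Call a set $J$ of pixels *$\eta$-flat* if
$$\max_J\hat x-\min_J\hat x\le\eta\qquad\text{and}\qquad \nu_j\le208\,\lambda\eta^{p-1}\quad(j\in J).$$
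The second condition excludes pixels held firmly at zero by the constraint. Those cause no difficulty.

**Lemma 1.** *Let $J_1,\dots,J_g$ be disjoint sets of at least two pixels each. Let $V$ be the space of vectors supported on their union with zero sum on each $J_i$. Put $m=\dim V$ and $a=\lambda\eta^{p-1}+m\eta$. Condition on $b_0$ and on the component of $\xi$ orthogonal to $V$.*

*Then the values of the projection $t=\Pi_Vb$ for which all $J_i$ are $\eta$-flat form a set of $\ell^1$ diameter at most $Cma$. The conditional probability of this event is at most $(Ca/s)^m$. Both constants are absolute.*

*Proof.* For $w\in V$ define
$$\psi(w)=\min\{\Phi(x)+\langle t,x\rangle:\ x\ge0,\ \Pi_Vx=w\}.$$
This function does not depend on $t$.

Suppose all $J_i$ are $\eta$-flat, and let $\|w\|_\infty\le\eta$. Set
$$v_j=\max_{J_i}\hat x-\hat x_j+\eta+w_j\qquad(j\in J_i),$$
and $v_j=0$ elsewhere. Then $0\le v_j\le3\eta$, so $\hat x+v$ is feasible, and $\Pi_V(\hat x+v)=w$. The support of $v$ has at most $2m$ pixels. By (2),
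$$\Delta(\hat x+v)\le\langle\nu,v\rangle+\tfrac12\|v\|_1^2+2\lambda\sum_e|\delta_e(v)|^p\le Cm\eta a.$$
Hence $\psi(w)-\langle t,w\rangle$ lies between $\Phi(\hat x)$ and $\Phi(\hat x)+Cm\eta a$. Comparing with $w=0$ gives
$$|\psi(w)-\psi(0)-\langle t,w\rangle|\le Cm\eta a.$$

If $t'$ is a second value with the same property, then $|\langle t-t',w\rangle|\le Cm\eta a$. The choice $w=\frac\eta2\Pi_V\operatorname{sign}(t-t')$ yields $\|t-t'\|_1\le Cma$.

Now delete one coordinate of $t$ from each $J_i$. The remaining $m$ coordinates on the union are Gaussian, with density at most
$$(2\pi s^2)^{-m/2}\prod_i|J_i|^{1/2}\le s^{-m}.$$
An $\ell^1$ ball of radius $Cma$ in $\mathbb R^m$ has volume $(2Cma)^m/m!\le(2eCa)^m$. This proves the probability bound. ∎

Call an edge *tight* if its endpoints form an $\eta$-flat set. The *clusters* are the connected components of the graph of tight edges, including single pixels.

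A cluster with more than $r$ pixels contains a connected set of $r+1$ pixels that is $r\eta$-flat. There are at most $NC^r$ connected sets of that size. Lemma 1 therefore gives, with an absolute constant,
$$\Pr(\text{some cluster has more than }r\text{ pixels})\le N\left[\frac Cs\left(\lambda(r\eta)^{p-1}+r^2\eta\right)\right]^r. \tag{4}$$

## 4 Slow Convergence of Pixel and Small-Patch Updates

In this section $1<p<2$ and $\ell$ is fixed.

### 4.1 Behavior at a Trap

A *row* is a set $J$ of $\ell+1$ consecutive pixels along the first axis. For $\eta\le1$, it is an *$\eta$-trap* if:

- (i) $|\hat\delta_e|\le\eta$ on its $\ell$ internal edges;
- (ii) $\hat x_j\ge1$ for $j\in J$;
- (iii) $|\hat\delta_e|\ge\eta_0$ on every edge with exactly one endpoint in $J$.

The constant $\eta_0\in(0,1/2)$ is chosen in the Appendix. Shifting a trap as a whole costs little. No update contains the whole row, however, so it can move only by deforming its stiff internal edges.

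**Lemma 2.** *Let $J$ be an $\eta$-trap and let $0<z\le c\eta^{p-1}/\sqrt\Lambda$. Start from $x^0=\hat x\pm z1_J$, and apply any sequence of $\ell$-patch updates with curvature $\Lambda$. Then $\Delta(x^0)\le Cz^2$. Moreover, $|x_j-x_j^0|\le z/2$ for all $j\in J$, as long as no pixel of $J$ has been updated more than $c\eta^{p-2}$ times.*

*Proof.* The initial shift leaves the internal differences unchanged. Also $\nu=0$ on $J$ by (ii), and the boundary edges have bounded curvature by (iii). Hence $\Delta(x^0)\le Cz^2$. Monotonicity and (1) show that every iterate satisfies
$$\|x-\hat x\|\le Cz\le\eta_0/4.$$
In particular, the pixels of $J$ stay positive.

We first show that the internal edges stay stiff. Consider an update $x\to x'$ and a pixel $j\in J\cap S$. Optimality gives
$$\partial_j\breve F(x')+\partial_jR(x')=0=\partial_jF(\hat x)+\partial_jR(\hat x). \tag{5}$$
The standard gradient inequality for smooth convex functions, together with (3), gives
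$$|\partial_j\breve F(x')-\partial_jF(x)|^2\le2\Lambda D_{\breve F}(x,x')\le C\Lambda z^2.$$
Since $\partial_j^2F\le1$, we likewise have
$$|\partial_jF(x)-\partial_jF(\hat x)|^2\le2D_F(x,\hat x)\le2\Delta(x)\le Cz^2.$$
On boundary edges, $|\rho'(\delta_e(x'))-\rho'(\hat\delta_e)|\le Cz$.

A patch that meets $J$ does so in an interval containing an end of $J$. So if an internal edge $e$ has an endpoint in $S$, then all pixels of $J$ on one side of $e$ lie in $S$. Sum (5) over that side. The other internal edges cancel, leaving
$$|\rho'(\delta_e(x'))-\rho'(\hat\delta_e)|\le C\sqrt\Lambda\,z\le\eta^{p-1}.$$
An edge with no endpoint in $S$ is unchanged. By induction, $|\delta_e|\le2^{1/(p-1)}\eta$ on all internal edges at all times. On this range $\rho$ is $c\eta^{p-2}$-strongly convex.

The row is connected and fits in no patch, so each update leaves at least one of its pixels fixed. For every $j\in J$, (3) now gives
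$$|x'_j-x_j|^2\le\ell\sum_{e\subset J}|\delta_e(x')-\delta_e(x)|^2\le C\eta^{2-p}\,[\Phi(x)-\Phi(x')].$$
Suppose $U$ updates have met $J$. By Cauchy–Schwarz, the total movement of pixel $j$ is at most $(CU\eta^{2-p}z^2)^{1/2}$. This is at most $z/2$ when $U\le c\eta^{p-2}$. ∎

### 4.2 Lower Bounds for Noisy Data

The Appendix shows that traps occur as often as Lemma 1 permits.

**Lemma 3.** *Assume (A3), $N\ge C$ and $\eta\le c$, and put $M=N\eta^{(p-1)\ell}$. There is a deterministic family of disjoint rows in which the number $Z$ of $\eta$-traps satisfies*
$$EZ\ge cM,\qquad EZ^2\le C(M+M^2).$$

Take $\eta^{p-1}=N^{-1/\ell}$. Then $\Pr(Z>0)\ge(EZ)^2/EZ^2\ge c$. A trap remains a trap when $\eta$ is increased, so we may apply Lemma 2 with
$$\eta^{p-1}=\max\{N^{-1/\ell},\ Cz\sqrt\Lambda\}.$$
Together with (1), this proves the following.

**Theorem 1.** *Assume (A1)–(A3), with $1<p<2$, $\ell$ fixed and $N\ge C$. With probability at least $c$ there is a row $J$ with the following property. Let $\Lambda\ge1$ and $0<z\le c/\sqrt\Lambda$. Every sequence of $\ell$-patch updates with curvature $\Lambda$, started from $x^0=\hat x\pm z1_J$, satisfies*
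$$\|x-\hat x\|_\infty\ge z/2,\qquad \Delta(x)\ge c\,\Delta(x^0)$$
*until some pixel has been updated more than*
$$c\,\min\left\{N^{1/\ell},\ \frac1{z\sqrt\Lambda}\right\}^{\alpha}$$
*times.*

The order of the updates and the substitutes may be chosen adaptively. For ICD with $p=1.1$, an error of size $z$ lasts for at least $c\min(z^{-9},N^9)$ sweeps.

Theorem 1 uses a particular start. When the data term is separable, as in denoising, the same obstruction acts from the zero image and affects the mean square error.

**Corollary.** *Under the assumptions of Theorem 1, let $F_0$ be separable and take $\breve F=F$. Start from zero, and use a fixed schedule that updates each pixel at most once per sweep. After $k\ge1$ sweeps,*
$$\frac1N\,E\|x^k-\hat x\|^2\ge c\,k^{-(\ell+2)/\alpha}.$$

*Proof.* Here $\Lambda=1$ and $\Phi$ is submodular, so each update preserves the coordinatewise order of images [20]. Take $\eta^{p-1}=ck^{-1/\alpha}$ and $z=c\eta^{p-1}$, with sufficiently small constants.

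For each trap $J$, the run from zero stays below the run from $\hat x-z1_J$. Lemma 2 then gives $x^k_j\le\hat x_j-z/2$ on $J$. Thus $\|x^k-\hat x\|^2\ge Zz^2/4$, and Lemma 3 finishes the proof. ∎

For ICD with $p=1.1$ this lower bound is $ck^{-1/3}$, uniformly in the image size.

## 5 Rapid Convergence of Parallel Patch Updates

### 5.1 Algorithm Description

Fix a spacing $L>\ell$. In each round, draw an offset $o$ uniformly from $\{0,\dots,L-1\}^d$, independently of everything else. Make an $\ell$-patch update with curvature $\Lambda$ on the pixels of
$$S_o=o+L\mathbb Z^d+\{0,\dots,\ell-1\}^d.$$
We count $(L/\ell)^d$ rounds as one sweep, since this updates each pixel once on average. For $\ell=1$, this is the decimated pattern of [1] with random offsets.

### 5.2 Global Convergence

As in subspace correction theory [7], we split the error among the available updates. We do so without ever separating the endpoints of a tight edge.

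Suppose that for each offset there is a union of clusters $U_o\subset S_o$, with the following properties for some $m\ge1$ and $\gamma\le1$.

- Every pixel belongs to $U_o$ for exactly $m$ offsets.
- For every edge $\{j,k\}$, at most $\gamma m$ offsets have $j\in U_o$ and $k\notin U_o$.

These sets are used only in the proof. The algorithm does not need to know them.

**Lemma 4.** *Let $0<\tau\le\mu/\Lambda$ satisfy*
$$\gamma\,\tau^{p-1}\eta^{p-2}\le\frac{\mu}{2000\lambda}. \tag{6}$$
*Then one round from any $x\ge0$ gives*
$$E\Delta(x')\le\left(1-\frac{m\tau}{2L^d}\right)\Delta(x).$$
*If $\Delta(x)\le\mu\eta^2/32$, the factor $\tau^{p-1}$ in (6) may be replaced by $\tau$.*

*Proof.* Put $h=\hat x-x$, and let $v_o$ equal $\tau h$ on $U_o$ and zero elsewhere. Since $\tau\le1$, the point $x+v_o$ is feasible. The update $x'_o$ for offset $o$ therefore satisfies
$$\Phi(x'_o)-\Phi(x)\le\langle\nabla F(x),v_o\rangle+\tfrac\Lambda2\|v_o\|^2+R(x+v_o)-R(x). \tag{7}$$

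Consider an edge $e=\{j,k\}$, and write $\delta=\delta_e(x)$. The numbers of offsets that move only $j$, and only $k$, are equal. Call this number $m_e$. It is at most $\gamma m$, and it is zero for tight edges. Summed over all offsets, the change in the potential of $e$ is
$$m[\rho(\delta+\tau h_j-\tau h_k)-\rho(\delta)]+m_eQ_e,$$
where
$$Q_e=\rho(\delta+\tau h_j)+\rho(\delta-\tau h_k)-\rho(\delta+\tau h_j-\tau h_k)-\rho(\delta).$$

Convexity of $R$ and strong convexity of $F$ give
$$\tau\langle\nabla F(x),h\rangle+R(x+\tau h)-R(x)\le-\tau\Delta(x)-\tfrac{\tau\mu}2\|h\|^2.$$
Summing (7) and using $\tau\Lambda\le\mu$, we obtain
$$\frac1m\sum_o[\Phi(x'_o)-\Phi(x)]\le-\tau\Delta(x)+\gamma\lambda\sum_{e\text{ not tight}}|Q_e|. \tag{8}$$

By (2), $|Q_e|\le2\tau|h_k|(\tau|h_j|)^{p-1}$, and the same holds with $j$ and $k$ exchanged. Put $w_e=|h_j|+|h_k|$. An edge that is not tight falls under one of three cases.

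*Case 1: an endpoint, say $k$, has $\nu_k>208\lambda\eta^{p-1}$.* Then $\hat x_k=0$ and $|h_k|=x_k$. The inequality $u^{p-1}\le\eta^{p-1}+\eta^{p-2}u$ gives
$$\lambda|Q_e|\le\frac{\tau\nu_kx_k}{104}+\lambda\tau^2\eta^{p-2}w_e^2.$$
Each pixel has at most 26 edges. By (1), the first terms on the right sum to at most $\tau\Delta(x)/4$.

*Case 2: $|\hat\delta_e|>\eta$ and $w_e\le\eta/2$.* All four arguments in $Q_e$ lie within $w_e$ of $\hat\delta_e$. On that interval $\rho''\le2\eta^{p-2}$, so
$$|Q_e|\le\tau^2\eta^{p-2}w_e^2.$$

*Case 3: $w_e>\eta/2$.* Here
$$|Q_e|\le2(\tau w_e)^p\le4\tau^p\eta^{p-2}w_e^2.$$

Finally, $\sum_ew_e^2\le52\|h\|^2\le104\Delta(x)/\mu$. The last term of (8) is therefore at most
$$\left(\frac14+\frac{416\lambda}{\mu}\gamma\tau^{p-1}\eta^{p-2}\right)\tau\Delta(x)\le\frac\tau2\Delta(x).$$
Averaging over the $L^d$ offsets proves the first claim.

If $\Delta(x)\le\mu\eta^2/32$, then $\|h\|\le\eta/4$ and Case 3 cannot occur. This proves the second claim. ∎

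In the next theorem, probabilities refer to the data and expectations to the offsets.

**Theorem 2.** *Assume (A1) and (A2). Let $x^k$ be the image after $k$ sweeps of the algorithm of Section 5.1.*

*(a) Let $1<p<2$ with any $\lambda>0$, or let $p=1$ with $\lambda\le c_0s$, where $c_0>0$ is an absolute constant. If $\ell\ge C\log^3N$, then with probability at least $1-1/N$,*
$$E\Delta(x^k)\le\exp\left(-\frac{\mu k}{4\Lambda}\right)\Delta(x^0)\qquad\text{for every }x^0\ge0\text{ and every }k.$$

*(b) Let $1<p<2$, let $\ell$ be fixed, and let $0<\epsilon<1$. With probability at least $1-\epsilon$, every $x^0\ge0$ sufficiently close to $\hat x$ satisfies*
$$E\Delta(x^k)\le e^{-k/T}\Delta(x^0),\qquad T=C\left(\Lambda+(N/\epsilon)^{\alpha/\ell}\right).$$
*The same bound holds for every $x^0\ge0$ if the exponent $\alpha/\ell$ is divided by $p-1$.*

*Proof.* (a) Put $r=\lceil\log N\rceil$ and $\eta=c/r^2$. For small $c$, the bracket in (4) is at most $e^{-2}$. When $p=1$, this step uses $\lambda\le c_0s$. So with probability at least $1-1/N$, every cluster has at most $r$ pixels.

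Choose one anchor pixel in each cluster. Let $U_o$ be the union of the clusters whose anchors lie in
$$o+L\mathbb Z^d+\{r,\dots,\ell-1-r\}^d.$$
Then $U_o\subset S_o$, and $m=(\ell-2r)^d\ge\ell^d/2$.

Anchors of adjacent clusters differ by at most $2r$ in each coordinate, so we may take $\gamma=2dr/(\ell-2r)$. Since $\eta^{p-2}\le r^2/c$, condition (6) holds with $\tau=\mu/\Lambda$ once $\ell\ge Cr^3$. Apply Lemma 4 for $k(L/\ell)^d$ rounds.

(b) Use (4) with $r=\ell$ and $\eta^{p-1}=c(\epsilon/N)^{1/\ell}$. With probability at least $1-\epsilon$, every cluster has at most $\ell$ pixels and so fits in a patch. Assign each cluster to one offset whose set $S_o$ contains it. This gives $m=\gamma=1$.

If $\Delta(x^0)\le\mu\eta^2/32$, monotonicity preserves this inequality. Lemma 4 then applies with $\tau=\min\{\mu/\Lambda,\ c\eta^{2-p}\}$. For arbitrary starts, it applies with $\tau=\min\{\mu/\Lambda,\ c\eta^{(2-p)/(p-1)}\}$. Since $\eta^{2-p}=c(\epsilon/N)^{\alpha/\ell}$, both claims follow. ∎

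Under (A3), the local exponent in (b) cannot be improved. Each pixel is updated once per sweep on average, so Theorem 1 and Markov's inequality force $T\ge cN^{\alpha/\ell}$ on a set of data of probability at least $c$.

### 5.3 Cost and Parallelism

If $L=n+\ell$, each round updates at most one patch. By (2), the linearization of $F$ plus $\frac12\ell^d\|x'-x\|^2$ is then a valid substitute. Theorem 2(a) gives a polylogarithmic time constant with no further assumption.

For parallel computation, let $H=A^tDA$, where $A\ge0$ and the diagonal matrix $D$ bounds the curvatures of the individual ray terms. The separable substitute of [1, Section 4.1] has curvature at most $\sum_{k\in S}H_{jk}$ at pixel $j$. Suppose that $H$ has the usual tomographic decay
$$H_{jk}\le K(1+|j-k|)^{1-d}.$$
The patches nearest to $j$ contribute $O(\ell)$ to the sum. The others contribute $O(\ell^dL^{1-d}\cdot n/L)$. Thus
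$$\Lambda=O\left(\ell+n(\ell/L)^d\right).$$

Take $\ell=\lceil C\log^3N\rceil$ and $L^d$ of order $n\ell^{d-1}$, with $n$ large. On the order of $(n/\ell)^{d-1}$ patches are then updated simultaneously, and $\Lambda=O(\ell)$. Reducing the expected objective error by a factor $\varepsilon$ takes
$$O\left(\log^3N\,\log(1/\varepsilon)\right)$$
sweeps, the same bound as with one patch at a time.

On average, a sweep costs one projection, one backprojection, and $O(N/\ell^d)$ convex problems in at most $\ell^d$ variables. These small problems do not involve $A$. If each round is solved only to an additive error, that error simply adds to the right side of the global recursion in Lemma 4. As in [1], communication is not counted.

## 6 Conclusion

For well sampled noisy data, the speed of local descent under the GGMRF prior depends on whether an update can contain the nearly flat pieces of the MAP image. Patches of fixed side $\ell$ have a local time constant of order $N^{\alpha/\ell}$ with probability bounded below. Patches of polylogarithmic side converge globally with a polylogarithmic time constant, with high probability.

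The results have several limits. Theorem 1 is proved with constant probability, and for nonseparable data terms it concerns a worst-case start. It is therefore compatible with the fast initial descent observed in [1]. For fixed $\ell$, the global exponent in Theorem 2(b) is larger than the sharp local one. The patch size in Theorem 2(a) is asymptotic, with large constants, and we report no experiments. The exact emission likelihood, undersampled scans, and strong priors at $p=1$ are not covered.

## 7 Appendix: Proof of Lemma 3

Choose at least $cN$ disjoint rows in the sub-cube of (A3).

**Moment bound.** Strong convexity and $\langle\nu,\hat x\rangle=0$ give
$$\langle\nu,x^\circ\rangle+\mu\|x^\circ-\hat x\|^2\le\langle\nabla\Phi(x^\circ),x^\circ-\hat x\rangle.$$
By (A3), $E\|\nabla\Phi(x^\circ)\|^2\le CN$. It follows that the sum of $E(\nu_j+\hat x_j)$ over the sub-cube is at most $CN$. After discarding at most half the rows, each remaining row $J$ satisfies
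$$E(\|\nu_J\|+\|\hat x_J\|)\le C. \tag{9}$$

**Conditions (i) and (ii).** Fix such a row, and condition on $b_0$ and on $\xi$ outside $J$. Let $R_J$ be the part of the prior on its internal edges. For $u\in\mathbb R^J$, define
$$\Psi(u)=\min\{\Phi(x):\ x_J=u,\ x_k\ge0\text{ for }k\notin J\}-R_J(u)+s\langle\xi_J,u\rangle.$$
This function is $\mu$-strongly convex and does not depend on $\xi_J$.

Hold the outside pixels at their minimizing values for $u$, and let $g$ be the resulting gradient in $u$. By (2),
$$\Psi(u+v)\le\Psi(u)+\langle g,v\rangle+C(\|v\|^p+\|v\|^2).$$
Hence $\Psi$ is differentiable, with $\nabla\Psi(u)=g$. Convexity also gives
$$\langle\nabla\Psi(u')-\nabla\Psi(u),v\rangle\le D_\Psi(u'+v,u).$$
Taking $\|v\|=1+\|u-u'\|$, we find
$$\|\nabla\Psi(u')-\nabla\Psi(u)\|\le C(1+\|u-u'\|). \tag{10}$$

At the MAP image, $\nabla\Psi(\hat x_J)=\nu_J+s\xi_J-\nabla R_J(\hat x_J)$. So (9) and (10) imply $E\|\nabla\Psi(0)\|\le C$. Therefore $\|\nabla\Psi(0)\|\le C$ on an event of probability at least $1/2$ that does not involve $\xi_J$. We work on this event.

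Assume $\ell\eta\le1$, put $f=\Psi+R_J$, and consider
$$\mathcal T=\{u:\ 2<u_0<3,\ \ |u_i-u_{i-1}|<\eta\text{ for }1\le i\le\ell\}.$$
This set has volume $(2\eta)^\ell$. If $s\xi_J\in\nabla f(\mathcal T)$, then $\hat x_J\in\mathcal T$, and (i) and (ii) hold. By (10), $\nabla f(\mathcal T)$ lies in a ball of radius $C$ about the origin. There the density of $s\xi_J$ is at least $c$.

For a differentiable convex function, the volume of the gradient image of an open set is at least the integral over that set of the determinant of its almost-everywhere Hessian [21]. On $\mathcal T$, the Hessian of $f$ is at least $\mu I+c\eta^{p-2}\mathcal L$, where $\mathcal L$ is the Laplacian of a path with $\ell$ edges. Since $\mathcal L$ has $\ell$ positive eigenvalues,
$$\operatorname{vol}\nabla f(\mathcal T)\ge c\,\eta^{(p-2)\ell}\eta^\ell.$$
Consequently,
$$\Pr(\text{(i) and (ii)})\ge c\,\eta^{(p-1)\ell}. \tag{11}$$

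**Condition (iii).** Assume $\ell\eta\le\eta_0$. Suppose (i) and (ii) hold, but (iii) fails at an outside neighbor $k$. Then $\hat x_k>0$, so $\nu_k=0$. Thus $J$ is $\ell\eta$-flat and $J\cup\{k\}$ is $2\eta_0$-flat.

Let $V\subset V'$ be the zero-sum spaces of these two sets. Condition on $b_0$ and on the component of $\xi$ orthogonal to $V'$. By the diameter bound in Lemma 1, flatness of $J\cup\{k\}$ confines the one-dimensional component of $b$ in $V'\cap V^\perp$ to an interval of length $C\eta_0^{p-1}$. Given that component as well, Lemma 1 bounds the probability that $J$ is flat by $C\eta^{(p-1)\ell}$.

Summing over the boundedly many neighbors $k$, the failure has probability at most
$$C\eta_0^{p-1}\eta^{(p-1)\ell},$$
with $C$ independent of $\eta_0$. Choose $\eta_0$ so that this is at most half the right side of (11). Summing over rows gives $EZ\ge cM$.

**Second moment.** Every trap is $\ell\eta$-flat. By Lemma 1, one row is a trap with probability at most $C\eta^{(p-1)\ell}$. Two disjoint rows are both traps with probability at most $C\eta^{2(p-1)\ell}$. Hence $EZ^2\le C(M+M^2)$. ∎

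## References

[1] J. Zheng, S. S. Saquib, K. Sauer, and C. A. Bouman, "Parallelizable Bayesian tomography algorithms with rapid, guaranteed convergence," *IEEE Trans. on Image Processing*, vol. 9, no. 10, 2000.

[2] C. A. Bouman and K. Sauer, "A generalized Gaussian image model for edge-preserving MAP estimation," *IEEE Trans. on Image Processing*, vol. 2, 1993.

[3] C. A. Bouman and K. Sauer, "A unified approach to statistical tomography using coordinate descent optimization," *IEEE Trans. on Image Processing*, vol. 5, 1996.

[4] A. De Pierro, "A modified expectation maximization algorithm for penalized likelihood estimation in emission tomography," *IEEE Trans. on Medical Imaging*, vol. 14, 1995.

[5] J. Fessler, E. Ficaro, N. Clinthorne, and K. Lange, "Grouped-coordinate ascent algorithms for penalized-likelihood transmission image reconstruction," *IEEE Trans. on Medical Imaging*, vol. 16, 1997.

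[6] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optimization*, vol. 22, 2012.

[7] X.-C. Tai and J. Xu, "Global and uniform convergence of subspace correction methods for some convex optimization problems," *Mathematics of Computation*, vol. 71, 2002.

[8] L. F. Maia and D. H. Gutman, "The randomized block coordinate descent method in the Hölder smooth setting," preprint, 2024.

[9] C. Gan, Y. Peres, and J. Zuo, "Convergence rate of $\ell^p$-relaxation on a graph to a $p$-harmonic function with given boundary values," preprint, 2025.

[10] Y.-J. Lee and J. Park, "On the linear convergence of additive Schwarz methods for the $p$-Laplacian," preprint, 2022.

[11] L. Xiao and T. Zhang, "A proximal stochastic gradient method with progressive variance reduction," *SIAM J. Optimization*, vol. 24, 2014.

[12] J. Friedman, T. Hastie, H. Höfling, and R. Tibshirani, "Pathwise coordinate optimization," *Annals of Applied Statistics*, vol. 1, 2007.

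[13] C.-O. Lee and C. Nam, "Primal domain decomposition methods for the total variation minimization, based on dual decomposition," *SIAM J. Scientific Computing*, vol. 39, 2017.

[14] K. Sauer and C. A. Bouman, "Bayesian estimation of transmission tomograms using segmentation based optimization," *IEEE Trans. on Nuclear Science*, vol. 39, 1992.

[15] J.-B. Thibault, K. Sauer, C. A. Bouman, and J. Hsieh, "A three-dimensional statistical approach to improved image quality for multislice helical CT," *Medical Physics*, vol. 34, 2007.

[16] M. Nikolova, "Local strong homogeneity of a regularized estimator," *SIAM J. Applied Mathematics*, vol. 61, 2000.

[17] F. Wegner, "Bounds on the density of states in disordered systems," *Zeitschrift für Physik B*, vol. 44, 1981.

[18] N. Minami, "Local fluctuation of the spectrum of a multidimensional Anderson tight binding model," *Communications in Mathematical Physics*, vol. 177, 1996.

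[19] D. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, 2004.

[20] D. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, 1978.

[21] R. McCann, "A convexity principle for interacting gases," *Advances in Mathematics*, vol. 128, 1997, Section 4.
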